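# Consistency of Weighted Tensor Completion for Time-Series Causal Inference: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandal and Parkes model potential outcomes by a low-rank tensor with bounded singular values. They state that two weighted least squares estimators of this tensor are consistent when either the number of subjects $N$ or the number of periods $T$ grows. We show that, over this model class, both statements follow from the triangle inequality, with a deterministic rate and no condition on the policy or the history length. This proves their Theorem 2 as stated. It also proves their Theorem 1 once the singular value bound is imposed on the estimator. As printed, their Theorem 1 omits that constraint, and we show that it is false. Finally, we give a short consistency proof for both estimators when only the entries of the tensor are bounded. In that setting both $N$ and $T$ must grow, whichever estimator is used.

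## 1 Introduction

A central difficulty with time-varying treatments is that almost all potential outcomes go unobserved. For example, suppose a clinic decides each month whether to prescribe a drug, and a patient's health responds to the last $k$ decisions. Following $N$ patients for $T$ months reveals $NT$ outcomes out of $NT2^k$. Can the means of the others be recovered?

Mandal and Parkes [1] arrange these means in a tensor of rank $r$, and estimate it by *weighted tensor completion* or by *weighted tensor approximation*. Their Theorems 1 and 2 assert that the respective Frobenius errors, divided by $\sqrt{NT}$, tend to zero in probability as either dimension grows. Their argument adapts the theory of extremum estimators [2] and uses ten lemmas.

In this work, we show that the truth of these assertions is decided by the set over which one minimizes. Three such sets appear in [1]. The completion problem bounds only the rank, the approximation problem also bounds the singular values, and the proofs bound the rank and the entries.

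**Contributions**: With bounded singular values, we prove both assertions in both regimes, using no lemma and no probability (Theorem 1). This includes Theorem 2 of [1] at full strength. We do not prove Theorem 1 of [1] as printed, because it is false. It fails with the rank constraint alone, and also with the entry bound used in its proof (Theorem 2).

Our proof of Theorem 1 is short because bounded singular values force the true tensor to vanish on the scale of the error. We therefore also treat tensors with bounded entries, where the signal need not vanish. There we give a finite-sample bound for both estimators under an explicit measure of serial dependence (Theorem 3). We then show that one growing dimension is never enough for this class (Theorem 4).

### 1.1 Related Work

Marginal structural models and their inverse probability weights are due to Robins and coauthors [3], and our Lemma 1 is their standard identity. Athey et al. [4] estimate counterfactuals in panels by matrix completion. Later tensor models for potential outcomes include [5, 6] and a preprint on sequential treatments [7], which we cite from memory. These works study other estimators. We know of no other proof of the two theorems of [1], and of no earlier counterexample.

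The failure of least squares when each subject has its own parameter and boundedly many observations is the incidental parameter problem of Neyman and Scott [8]. Our negative results are instances of it.

The tools behind Theorem 3 are also known. Comparing the objective at the estimate and at the truth, and then bounding the noise in operator norm, is standard [4]. Measuring a sampling pattern by its operator norm distance from a weight matrix comes from deterministic matrix completion [9, 10], as does the use of entrywise products of low-rank matrices. The closest bound we know is that of Foucart et al. [10], extended to tensors in [11]. Bounding an operator norm by a fourth moment is familiar from panel factor models [12]. We prove everything that we use.

## 2 Model

Subject $i\le N$ has covariates $L_{i,t}$, a binary treatment $A_{i,t}$ and an outcome $Y_{i,t}$ in period $t\le T$. Different subjects are independent. We write
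$$S_{i,t}=A_{i,t-k+1:t}\in\{0,1\}^k$$
for the current treatment window, and set $P(i,t,p)=\Pr[S_{i,t}=p]$. Treatments start in period $2-k$, so that every window is complete.

### 2.1 Outcome Model

Let $Y_{i,t}(p)$ be the potential outcome under window $p$. The target is the $N\times T\times 2^k$ tensor
$$\mathbf T^\star(i,t,p)=\mathrm E[Y_{i,t}(p)].$$
A tensor has rank at most $r$ if it can be written as
$$X=\sum_{\ell=1}^r\lambda_\ell\,u_\ell\otimes v_\ell\otimes z_\ell,\qquad \|u_\ell\|_2=\|v_\ell\|_2=\|z_\ell\|_2=1. \tag{1}$$
As in [1], we call the $\lambda_\ell$ singular values. The three feasible sets are
$$\begin{aligned}
\Theta&=\{X:\operatorname{rank}X\le r\},\\
\Theta_\infty&=\{X\in\Theta: |X(i,t,p)|\le L\text{ for all }i,t,p\},\\
\Theta_\star&=\{X: X\text{ has a representation (1) with }\max_\ell|\lambda_\ell|\le L\}.
\end{aligned}$$
The representation (1) need not be unique. Any rule for selecting one can only shrink $\Theta_\star$, so Theorem 1 holds under every such rule. As in [1], $r$ and $L$ are constants unless we say otherwise.

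We write $\|\cdot\|_2$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\circ$ for the entrywise product. The error of an estimate is
$$\operatorname{err}(X)=\|X-\mathbf T^\star\|_2/\sqrt{NT}.$$

### 2.2 Sequentially Randomized Experiment

Fix $(i,t)$. For $t-k<s\le t$, let $H_s$ be the history on which the weights condition. We require only that $H_s$ increases with $s$ and contains $A_{i,t-k+1:s-1}$. This covers the choices in the text and in the appendix of [1], as well as the full history $(A_{i,1:s-1},L_{i,1:s})$. The weights are
$$w_{i,t}=\prod_{s=t-k+1}^t\frac{\Pr[A_{i,s}\mid A_{i,t-k+1:s-1}]}{\Pr[A_{i,s}\mid H_s]}.$$
We take the identifying conditions in their usual form.

1. *Consistency*: $Y_{i,t}=Y_{i,t}(S_{i,t})$.
2. *Sequential Ignorability*: given $H_s$, each $Y_{i,t}(p)$ is independent of $A_{i,s}$.
3. *Positivity*: $\delta<\Pr[A_{i,s}=1\mid H_s]<1-\delta$.

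## 3 Estimation

Define the random tensors
$$\Omega(i,t,p)=w_{i,t}\mathbf 1\{S_{i,t}=p\},\qquad V(i,t,p)=\Omega(i,t,p)\,Y_{i,t}.$$
The completion and approximation objectives of [1] are
$$\widehat F(X)=\frac1{NT}\sum_{i,t}w_{i,t}\big(Y_{i,t}-X(i,t,S_{i,t})\big)^2,$$
$$\check F(X)=\frac1{NT}\sum_{i,t,p}P(i,t,p)\left(\frac{V(i,t,p)}{P(i,t,p)}-X(i,t,p)\right)^2.$$
That paper makes two further assumptions.

- **A.1** *Bounded Singular Value*: $\mathbf T^\star\in\Theta_\star$.
- **A.2** *Decaying Covariance*: for some $\gamma<1$ and all $t'>t+k$, the ratio $\Pr[S_{i,t'}=p\mid L_{i,1:t},S_{i,t}]/\Pr[S_{i,t'}=p]$ is $1+O((t'-t)^{1-\gamma})$.

The exponent in A.2 is as printed in [1], although a negative one was presumably intended. The choice does not matter here, since the ratio equals $1$ in our counterexamples.

Theorems 1 and 2 of [1] assert that $\operatorname{err}\to0$ in probability in each of two regimes:

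- **(I)** $N\to\infty$ and $k=O(\log_{1/\delta}N)$;
- **(II)** $T\to\infty$, $k=O(\log_{1/\delta}T)$, and A.2 holds.

Their Theorem 1 concerns the minimizer of $\widehat F$ over $\Theta$. Their Theorem 2 concerns the minimizer of $\check F$ over $\Theta_\star$.

### 3.1 Consistency

**Theorem 1.** *Suppose A.1 holds. Every estimator $X$ with values in $\Theta_\star$ satisfies, for all data,*
$$\operatorname{err}(X)\le\frac{2rL}{\sqrt{NT}}.$$
*In particular, let $X$ minimize $\widehat F$ or $\check F$ over $\Theta_\star$, and fix $\varepsilon>0$.*

- *For arbitrary $T$ and $k$, $\Pr[\operatorname{err}(X)>\varepsilon]=0$ for all large $N$.*
- *For arbitrary $N$ and $k$, and without A.2, $\Pr[\operatorname{err}(X)>\varepsilon]=0$ for all large $T$.*

The proof, in Appendix A, observes that the diameter of $\Theta_\star$ does not depend on the dimensions. The bound also covers approximate minimizers, and it gives consistency for growing $r$ and $L$ whenever $rL=o(\sqrt{NT})$.

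The zero tensor lies in $\Theta_\star$, so it too is consistent. Under A.1, consistency in this metric therefore says nothing about how well an estimator uses the data. We return to this in Section 3.3.

### 3.2 Necessity of the Constraint

Can the constraint on the estimator be dropped, as in the printed Theorem 1 of [1]? It can neither be dropped nor replaced by a bound on the entries.

**Theorem 2.** *Let $r=1$, $L=2$ and $\delta=1/3$. For all $N,T,k\ge1$ there are two models with bounded outcomes that satisfy A.1, A.2 and the conditions of Section 2.2, and have the following properties. The feasible set may be either $\Theta$ or $\Theta_\infty$.*

- *In the first model, both objectives attain their minima. With probability one, all minimizers $\widehat{\mathbf T}$ of $\widehat F$ and $\check{\mathbf T}$ of $\check F$ satisfy*
$$\operatorname{err}(\widehat{\mathbf T})\ge1,\qquad \operatorname{err}(\check{\mathbf T})\ge\frac12-\frac3{2\sqrt{NT}}.$$
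- *In the second model, the outcomes are i.i.d. With probability one, all minimizers of $\widehat F$ satisfy*
$$\operatorname{err}(\widehat{\mathbf T})\ge\frac1{2\min(N,T)}-\frac1{\sqrt{NT}}.$$

The proof is in Appendix B. In the first model the noise is a baseline covariate, so it has rank one and least squares fits it exactly. This refutes Theorem 1 of [1] in both regimes, even when $N$ and $T$ grow together. The second model shows that independent noise does not save the statement when one dimension is fixed.

The examples also locate two gaps in the original argument. First, it takes a Euclidean ball inside the feasible set, but for $N\ge2$ the rank-one tensors have empty interior. Second, it applies a concentration bound for a fixed tensor to the data-dependent minimizer. In the first model every fixed tensor has expected loss at least $1$, while the minimizer has empirical loss $0$.

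### 3.3 Tensors with Bounded Entries

We now replace A.1 by $\mathbf T^\star\in\Theta_\infty$, so that $\|\mathbf T^\star\|_2/\sqrt{NT}$ need not vanish. The first counterexample shows that we must control dependence among outcomes, which A.2 does not do.

Let $O_{i,t}=(S_{i,t},w_{i,t},Y_{i,t})$. Let $\tau\ge1$ be the least number such that
$$\operatorname{Var}\Big(\sum_t f_t(O_{i,t})\Big)\le\tau\sum_t\operatorname{Var}f_t(O_{i,t}) \tag{2}$$
for all $i$ and all square-integrable $f_1,\dots,f_T$. By Cauchy–Schwarz, $\tau\le T$. If records $h$ periods apart have maximal correlation at most $\rho(h)$, expanding the variance gives $\tau\le1+2\sum_{h=1}^{T-1}\rho(h)$. For instance, $\tau\le2k-1$ when records at least $k$ periods apart are independent.

**Theorem 3.** *Suppose the conditions of Section 2.2 hold, $\mathbf T^\star\in\Theta_\infty$, and $\mathrm E[Y_{i,t}^4]\le\sigma^4$ for all $i,t$. Let $F$ be $\widehat F$ or $\check F$, and let $\eta\ge0$. Every estimator $X\in\Theta_\infty$ with $F(X)\le\inf_{\Theta_\infty}F+\eta$ satisfies*
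$$\mathrm E[\operatorname{err}(X)]\le\frac{11\,r(L+\sigma)}{\delta^{2k}}\left(\frac1N+\frac\tau T\right)^{1/4}+\sqrt{\frac\eta{\delta^k}}.$$
*In particular, for fixed $\sigma$, the estimator is consistent if $n=\min(N,T/\tau)\to\infty$, $\eta=o(\delta^k)$, and $k\le\alpha\log_{1/\delta}n$ for a constant $\alpha<1/8$.*

The proof is in Appendix C. Both objectives are quadratic, and both the error and its entrywise square have low rank. So the error is controlled by the operator norms of two random matrices that do not depend on the estimator. The tolerance $\eta$ removes any need for $\Theta_\infty$ to be closed.

Unlike regimes (I) and (II), Theorem 3 needs both dimensions to grow. No estimator avoids this.

**Theorem 4.** *Let $k=1$ and $b=3^{-\min(N,T)}/8$. For every estimator $X$ there is a model satisfying the hypotheses of Theorem 3, with $r=L=\sigma=\tau=1$ and $\delta=1/3$, in which $\Pr[\operatorname{err}(X)^2\ge b]\ge b$.*

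The proof, in Appendix D, uses that $T$ noisy observations cannot determine a subject's own parameter.

## 4 Conclusion and Future Work

Over tensors with bounded singular values, the consistency claims of [1] reduce to a diameter bound. Over the other two feasible sets they are false. With bounded entries, consistency holds when both dimensions grow, histories are short and serial dependence is weak. We have not optimized the exponent $1/4$ or the dependence on $k$ in Theorem 3. It would be interesting to find the best ones, and to allow weights estimated from data.

## References

[1] D. Mandal and D. C. Parkes. Weighted tensor completion for time-series causal inference. arXiv:1902.04646.

[2] W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, vol. 4, 1994.

[3] J. M. Robins, M. A. Hernán and B. Brumback. Marginal structural models and causal inference in epidemiology. *Epidemiology* 11, 2000.

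[4] S. Athey, M. Bayati, N. Doudchenko, G. Imbens and K. Khosravi. Matrix completion methods for causal panel data models. *JASA* 116, 2021.

[5] A. Agarwal, D. Shah and D. Shen. Synthetic interventions. arXiv:2006.07691.

[6] X. Zhou, B. J. Reich and S. Yang. Spatial causal tensor completion for multiple exposures and outcomes: an application to the health effects of PFAS pollution. arXiv:2603.16854.

[7] C. Gao, H. Chen, A. R. Zhang and S. Yang. Causal inference on sequential treatments via tensor completion. Preprint, 2025.

[8] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[9] E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for matrix completion. *Random Structures & Algorithms* 45, 2014.

[10] S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.

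[11] Z. Chao, L. Huang and D. Needell. HOSVD-based algorithm for weighted tensor completion. arXiv:2003.08537.

[12] J. Bai and S. Ng. Determining the number of factors in approximate factor models. *Econometrica* 70, 2002.

## A Proof of Theorem 1

For unit vectors, $\|u\otimes v\otimes z\|_2=\|u\|_2\|v\|_2\|z\|_2=1$. By (1) and the triangle inequality, every element of $\Theta_\star$ has norm at most $\sum_\ell|\lambda_\ell|\le rL$. Both $X$ and $\mathbf T^\star$ lie in $\Theta_\star$, so $\|X-\mathbf T^\star\|_2\le2rL$. Hence the event $\{\operatorname{err}(X)>\varepsilon\}$ is empty once $NT\ge(2rL/\varepsilon)^2$. ∎

## B Proof of Theorem 2

Put $c=(NT2^k)^{-1/2}<1$. In both models each covariate $L_{i,t}$ is a uniform random sign, and
$$Y_{i,t}(p)=c+L_{i,t}\qquad\text{for every }p.$$
The treatments are independent fair coins, independent of all covariates. So the conditions of Section 2.2 hold, all weights equal $1$, and the ratio in A.2 equals $1$.

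Every entry of $\mathbf T^\star$ equals $c$. This tensor has rank one and $\|\mathbf T^\star\|_2=1$, so A.1 holds.

For a tensor $X$, let $X_S$ be the $N\times T$ matrix of its observed entries $X(i,t,S_{i,t})$. Then $\|X_S\|_2\le\|X\|_2$. With $Y=(Y_{i,t})$, we also have
$$NT\,\widehat F(X)=\|Y-X_S\|_2^2,\qquad \|Y-\mathbf T^\star_S\|_2=\sqrt{NT}.$$

**First model.** Let $L_{i,t}=\xi_i$ for independent signs $\xi_i$. The tensor $X^0(i,t,p)=c+\xi_i$ lies in $\Theta_\infty$ and has $\widehat F(X^0)=0$. So every minimizer has $\widehat{\mathbf T}_S=Y$, and
$$\|\widehat{\mathbf T}-\mathbf T^\star\|_2\ge\|Y-\mathbf T^\star_S\|_2=\sqrt{NT}.$$

Up to an additive term that does not involve $X$, the function $NT\,\check F(X)$ equals
$$Q(X)=2^{-k}\|X\|_2^2-2\langle Y,X_S\rangle.$$
This function is coercive, and both feasible sets are closed when $r=1$, so a minimizer exists. Any minimizer satisfies
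$$-2\|Y\|_2\|\check{\mathbf T}\|_2\le Q(\check{\mathbf T})\le Q(X^0)=-\|Y\|_2^2.$$
Thus $\|\check{\mathbf T}\|_2\ge\|Y\|_2/2\ge(1-c)\sqrt{NT}/2\ge(\sqrt{NT}-1)/2$. Subtracting $\|\mathbf T^\star\|_2=1$ gives the claim.

**Second model.** Let all $L_{i,t}$ be independent. The tensor $X^1(i,t,p)=Y_{i,1}\mathbf 1\{t=1\}$ lies in $\Theta_\infty$, so
$$\|Y-\widehat{\mathbf T}_S\|_2\le\|Y-X^1_S\|_2\le(1+c)\sqrt{N(T-1)}.$$
The triangle inequality on the observed entries gives
$$\operatorname{err}(\widehat{\mathbf T})\ge1-(1+c)\sqrt{1-1/T}\ge\frac1{2T}-c.$$
Using $Y_{1,t}\mathbf 1\{i=1\}$ in place of $X^1$ gives the lower bound $1/(2N)-c$. Finally, $c\le(NT)^{-1/2}$. ∎

*Remark.* If $L$ is raised to $2\sqrt{NT2^k}$, then $X^0\in\Theta_\star$, and the bounds for the first model hold over $\Theta_\star$ as well. So for fixed $r$ and $k$, the condition $L=o(\sqrt{NT})$ following Theorem 1 cannot be relaxed to $L=O(\sqrt{NT})$.

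## C Proof of Theorem 3

We view tensors as $N\times T2^k$ matrices with one row per subject, and write $\|\cdot\|_{\rm op}$ for the operator norm. A tensor of rank at most $r$ becomes a matrix of rank at most $r$. For any matrices $Z$ and $M$, the singular value decomposition of $M$ and Cauchy–Schwarz give
$$|\langle Z,M\rangle|\le\sqrt{\operatorname{rank}M}\;\|Z\|_{\rm op}\|M\|_2. \tag{3}$$

Set $G=\Omega$ if $F=\widehat F$, and $G=P$ if $F=\check F$. In both cases $NT\,F(X)$ equals $\langle G,X\circ X\rangle-2\langle V,X\rangle$ plus a term that does not involve $X$. Let
$$\Delta=X-\mathbf T^\star,\qquad R=V-G\circ\mathbf T^\star.$$
Expanding $F(X)\le F(\mathbf T^\star)+\eta$ gives $\langle G,\Delta\circ\Delta\rangle\le2\langle R,\Delta\rangle+NT\eta$. Since $P\ge\delta^k$ entrywise by Lemma 1,
$$\delta^k\|\Delta\|_2^2\le\langle P,\Delta\circ\Delta\rangle\le\langle P-G,\Delta\circ\Delta\rangle+2\langle R,\Delta\rangle+NT\eta.$$

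The matrix $\Delta$ is a sum of at most $2r$ rank-one matrices, so $\Delta\circ\Delta$ is a sum of at most $4r^2$. The entries of $\Delta$ are bounded by $2L$, so $\|\Delta\circ\Delta\|_2\le2L\|\Delta\|_2$. By (3),
$$\delta^k\|\Delta\|_2^2\le B\|\Delta\|_2+NT\eta,\qquad B=4rL\|G-P\|_{\rm op}+2\sqrt{2r}\,\|R\|_{\rm op}.$$
Solving this quadratic inequality gives
$$\|\Delta\|_2\le\delta^{-k}B+\sqrt{NT\eta/\delta^k}. \tag{4}$$

It remains to bound $\mathrm E[B]$. For a tensor $Z$, write $Z_{i,t}=Z(i,t,\cdot)\in\mathbb R^{2^k}$. By Lemma 1, both $G-P$ and $R$ have mean zero. Their $(i,t)$ blocks are functions of $O_{i,t}$.

The block $\Omega_{i,t}$ has a single nonzero entry, at most $\delta^{-k}$, and $P_{i,t}$ is a probability vector. Therefore
$$\|(G-P)_{i,t}\|_2\le2\delta^{-k},\qquad \|R_{i,t}\|_2\le\delta^{-k}(|Y_{i,t}|+L).$$
So Lemma 2 applies to $G-P$ with $m=2\delta^{-k}$ and, by Minkowski's inequality, to $R$ with $m=\delta^{-k}(\sigma+L)$. It gives
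$$\mathrm E[B]\le\delta^{-k}\big(8rL+2\sqrt{2r}(\sigma+L)\big)\sqrt{NT}\left(\frac1N+\frac\tau T\right)^{1/4}.$$
Since $8+2\sqrt2<11$, substituting in (4) proves the bound.

Under the conditions of the last assertion, the bound is $O(n^{2\alpha-1/4})+o(1)$. Markov's inequality then gives consistency. ∎

## D Proof of Theorem 4

Suppose $T\le N$. Otherwise, exchange subjects and periods in what follows.

Take constant covariates and fair-coin treatments. For $\theta\in\{\pm\frac12\}^N$, let the $Y_{i,t}$ be independent signs with mean $\theta_i$, independent of the treatments and unaffected by them. Then $\mathbf T^\star(i,t,p)=\theta_i$, and the stated hypotheses hold for each fixed $\theta$.

Now draw $\theta$ uniformly. Only the $T$ outcomes of subject $i$ carry information about $\theta_i$, and each has likelihood ratio $3$ or $1/3$. The posterior odds $o$ of $\theta_i$ thus lie in $[3^{-T},3^T]$. Its posterior variance is
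$$\frac{o}{(1+o)^2}\ge\frac{3^{-T}}4=2b.$$

Clip the entries of $X$ to $[-\frac12,\frac12]$, which cannot increase the error. Fix a window $p$, and let
$$D=\frac1{NT}\sum_{i,t}\big(X(i,t,p)-\theta_i\big)^2.$$
Then $D\le\operatorname{err}(X)^2$, $0\le D\le1$ and $\mathrm E[D]\ge2b$. It follows that $\Pr[D\ge b]\ge b$. This probability is an average over $\theta$, so the same bound holds for some fixed $\theta$. ∎

## E Additional Lemmata

**Lemma 1.** *Under the conditions of Section 2.2, $P\ge\delta^k$ entrywise, $w_{i,t}\le\delta^{-k}$, $\mathrm E[\Omega]=P$ and $\mathrm E[V]=P\circ\mathbf T^\star$.*

*Proof.* Fix $(i,t,p)$, and index $p$ by the periods of the window. Each denominator in $w_{i,t}$ is at least $\delta$. Each numerator is a conditional average of such probabilities, so it lies in $[\delta,1]$. By the chain rule, the numerators evaluated at $p$ multiply to $P(i,t,p)$. This proves the two inequalities, and shows that
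$$\Omega(i,t,p)=P(i,t,p)\prod_{s=t-k+1}^tJ_s,\qquad J_s=\frac{\mathbf 1\{A_{i,s}=p_s\}}{\Pr[A_{i,s}=p_s\mid H_s]}.$$

Let $U$ be either $1$ or $Y_{i,t}(p)$. Ignorability gives $\mathrm E[J_s\mid H_s,U]=1$, and the earlier factors are functions of $H_s$. Removing the factors from last to first gives
$$\mathrm E[\Omega(i,t,p)\,U]=P(i,t,p)\,\mathrm E[U].$$
Consistency gives $V(i,t,p)=\Omega(i,t,p)Y_{i,t}(p)$, so both identities follow. ∎

**Lemma 2.** *Suppose each block $Z_{i,t}$ is a mean-zero function of $O_{i,t}$ with $\mathrm E\|Z_{i,t}\|_2^4\le m^4$. Then*
$$\mathrm E\|Z\|_{\rm op}\le m\sqrt{NT}\left(\frac1N+\frac\tau T\right)^{1/4}.$$

*Proof.* Let $Z_i$ be the $i$-th row. Then
$$\|Z\|_{\rm op}^4\le\|ZZ^\top\|_2^2=\sum_{i,j}\langle Z_i,Z_j\rangle^2.$$
By Cauchy–Schwarz, each diagonal term has expectation $\mathrm E\big(\sum_t\|Z_{i,t}\|_2^2\big)^2\le T^2m^4$.

For a fixed vector $z=(z_t)_t$, inequality (2) gives
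$$\mathrm E\langle Z_i,z\rangle^2\le\tau\sum_t\mathrm E\langle Z_{i,t},z_t\rangle^2\le\tau m^2\|z\|_2^2.$$
For $j\ne i$ the rows are independent, so conditioning on $Z_j$ gives
$$\mathrm E\langle Z_i,Z_j\rangle^2\le\tau m^2\,\mathrm E\|Z_j\|_2^2\le\tau Tm^4.$$
Summing, $\mathrm E\|Z\|_{\rm op}^4\le m^4(NT^2+N^2T\tau)$. Jensen's inequality completes the proof. ∎
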